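\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\OO}{\mathrm{O}}
\newcommand{\oo}{\mathrm{o}}
\newcommand{\Os}{\mathrm{O}_{*}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Uad}{U^{\mathrm{ad}}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\us}{u^{\sharp}}
\newcommand{\xs}{x^{\sharp}}
\newcommand{\ls}{\lambda^{\sharp}}
\newcommand{\Ss}{S^{\sharp}}
\newcommand{\Ps}{\Pi^{\sharp}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}

\title{Optimal Convergence Rates for Stochastic Programming with Probability Constraints}
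\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider the minimization of an expected cost under a probability constraint, when the law of the noise is accessible only through independent samples. Andrieu, Cohen and V\'azquez-Abad obtained a local mean square error of order $k^{-4/5}$ after $k$ samples. We determine the optimal rate for every smooth function of the primal-dual solution, and we give one recursive algorithm which attains all these rates at once. An explicit linear condition separates two cases. When it holds, the error is of order $1/k$, with the best possible constant. This is always so for the cost and the achieved probability level, and sometimes for the whole decision. When it fails, the optimal order is $k^{-2s/(2s+1)}$, where $s\geq2$ measures the smoothness of the law. The algorithm converges to the global solution, requires no saddle point, and handles joint constraints and boundary solutions. The results are illustrated on a portfolio problem.
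\end{abstract}

\begin{description}
\item[Keywords.] Probability constraints, stochastic approximation, gradient estimation, minimax rates, asymptotic efficiency
\end{description}

\section{Introduction}
\subsection{Probability Constraints with an Unknown Law}
Suppose that a system fails when a quantity $\theta(u,\xi)$, depending on a decision $u\in\RR^n$ and a noise $\xi$, exceeds a threshold $\alpha$. Looking for the cheapest decision with reliability $\pi$ leads to the problem
\begin{equation}\label{eq-pb}
\min_{u\in\Uad}J(u)=\EE\, j(u,\xi)\quad\text{s.t.}\quad P(u)=\PP\big(\theta(u,\xi)\leq\alpha\big)\geq\pi .
\end{equation}
The functions $j$ and $\theta$ are known. The law of $\xi$ is not, and we observe independent samples $\xi^1,\xi^2,\dots$

The optimality conditions involve $P$, which is easy to estimate, and $\nabla P$, which is not: it depends on the law of $\xi$ along the surface $\theta=\alpha$, near which few samples fall. We ask how much this difficulty must slow down an algorithm, and which features of the solution it affects.

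\subsection{Earlier Work}
Andrieu, Cohen and V\'azquez-Abad \cite{ACV} estimate $\nabla P$ by convolution or finite differences inside a stochastic Arrow-Hurwicz algorithm. With twice differentiable densities, they obtain a mean square error (MSE) in $\OO(k^{-4/5})$ and a central limit theorem. Their analysis is local. It assumes a saddle point of the Lagrangian, an interior equilibrium, and a lower bound on the real parts of the eigenvalues of the linearized dynamics. Problems without a saddle point and joint constraints are left open. To our knowledge, theirs is still the best rate proved for a recursive method in this setting.

Later recursive methods for quantiles and distortion risk measures \cite{HSF,JHHP} use other kinds of information; the rates in \cite{JHHP} are $k^{-4/7}$ and $k^{-2/3}$. Sample approximation methods \cite{LA,PLW} store all the data and solve a nonconvex program. They can control the probability level to within about $k^{-1/2}$ \cite{LA}. Recursive methods with $\sqrt k$ limit theorems are known for smooth problems with deterministic constraints \cite{DR,YN}, where the above difficulty is absent.

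The closest statistical results concern maximum score estimation. There, Horowitz \cite{Hor} obtained the exponent $2s/(2s+1)$ with higher order kernels and proved it optimal, and Chen et al.\ \cite{CJLZ} reached it by a few smoothed Newton steps. Chen and Gao \cite{CG} give minimax rates for general integrals over submanifolds. We borrow the kernels and the Newton steps from this literature, and matrix gains and averaging from \cite{Rup,PJ}.

\subsection{About this Paper}
Let $s\geq 2$ be the smoothness index, the case of \cite{ACV} being $s=2$, and set
\[
\kappa=\frac{2s}{2s+1}.
\]
We divide the smooth functions of the primal-dual solution into \emph{regular} and \emph{irregular} ones, and we prove the following in Theorems~\ref{th-main} and~\ref{th-opt}.
\begin{itemize}
\item Regular functions are computed with an MSE $(\sigma^2+\oo(1))/k$, and the explicit constant $\sigma^2$ is optimal. Already for $s=2$, this raises the exponent from $4/5$ to $1$ for the cost, for the probability level, and for the whole decision in the example of \cite{ACV}.
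\item Irregular functions, which include the multiplier of the probability constraint, are computed with an MSE in $\OO(k^{-\kappa})$. No method does better uniformly around any given smooth problem. For the full primal-dual vector, the exponent $4/5$ can thus be improved exactly when $s>2$.
\item The upper bounds hold from any initialization, with no saddle point, interiority or eigenvalue condition, and $\theta$ may be a maximum of several functions.
\end{itemize}
The new ingredients are this classification and a gradient estimate with two bandwidths, which lets one algorithm be optimal in both cases. In exchange, we assume moments of all orders and store a few matrices. The results are asymptotic: global convergence relies on a coarse grid search, and no polynomial dependence on $n$ is claimed.

We state the assumptions in \S\ref{sec-pb} and the classification in \S\ref{sec-struct}. Gradient estimates are studied in \S\ref{sec-est}, the algorithm in \S\ref{sec-conv}, and lower bounds in \S\ref{sec-low}. The portfolio example is treated in \S\ref{sec-ex}.

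\section{Analysis of the Problem}\label{sec-pb}
\subsection{Assumptions}
A function belongs to the H\"older class $\HH^\beta$ if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and the highest ones are H\"older continuous with exponent $\beta+1-\lceil\beta\rceil$. The norm is denoted $\|\cdot\|_{(\beta)}$. The letter $C$ denotes constants which may change from line to line.

Let $\Uad=\{u: c_i(u)\leq0,\ 1\leq i\leq d\}$, with known $C^1$ functions $c_i$. Put $c_0=\pi-P$ and $c=(c_0,\dots,c_d)$. Write
\[
X_u=\theta(u,\xi)-\alpha,\qquad Y_u=\nabla_u\theta(u,\xi).
\]
When $\theta$ is a maximum of several functions, $Y_u$ is the gradient of the first maximal one.

\begin{description}
\item[(A1)] The set $\Uad$ lies in the interior of a known closed cube $K$. The functions $J$ and $\theta(\cdot,\xi)$ are continuous. Each moment of $j(u,\xi)$, $\nabla_uj(u,\xi)$ and $Y_u$ is locally bounded in $u$. Problem \eqref{eq-pb} has a unique solution $\us$.

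\item[(A2)] There are a ball $V$ centered at $\us$ and $\tau>0$ with the following properties. On $V$, the functions $J,c_1,\dots,c_d$ are in $\HH^3$, $\nabla J=\EE\nabla_uj$, and $u\mapsto\nabla_uj(u,\xi)$ is continuous in $L^2$. There are functions $g\in\HH^s$ and $S\in\HH^2$ on $V\times[-\tau,\tau]$ such that $\nabla P(u)=-g(u,0)$ and, for bounded measurable $f$ supported in $[-\tau,\tau]$,
\[
\EE\big(f(X_u)Y_u\big)=\int f(t)g(u,t)\,dt,\qquad
\EE\big(f(X_u)Y_uY_u^\top\big)=\int f(t)S(u,t)\,dt .
\]
Finally, $\EE\big((1+|Y_u|)^p\ind{|X_u|\leq r}\big)\leq C_pr$ for all $p$, $u\in V$ and $r\leq\tau$.

\item[(A3)] The set $I$ of constraints active at $\us$ contains $0$. Their gradients are linearly independent and their Kuhn-Tucker multipliers $\ls_i$ are positive. The Hessian $H$ of $J+\ls\cdot c$ at $\us$ is positive definite on
$T=\{w:\nabla c_i(\us)\cdot w=0,\ i\in I\}$.
\end{description}

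Assumption (A2) is a version, uniform in $u$, of the smoothness used in \cite{ACV}. It does not require $(X_u,Y_u)$ to have a joint density, which is impossible when $\xi$ is scalar or $\theta=u\cdot\xi$.

\subsection{A Sufficient Condition Covering Joint Constraints}
The following condition bears directly on the data. It will also be the setting of the lower bounds.
\begin{description}
\item[(M)] The noise $\xi\in\RR^m$ has a bounded density $q$ with compact support. The functions $j,c_1,\dots,c_d$ are $C^\infty$, and $\theta$ is the maximum of finitely many $C^\infty$ pieces $\theta_i$. The density is in $\HH^s$ near $\Gamma=\{\xi\in\operatorname{supp}q:\theta(\us,\xi)=\alpha\}$. At each point of $\Gamma$, the gradients in $\xi$ of the maximal pieces are linearly independent.
\end{description}

\begin{proposition}\label{prop-M}
Condition \emph{(M)} implies \emph{(A2)}. Let $g_\zeta,S_\zeta$ be defined as $g,S$ with the signed density $\zeta q$ in place of $q$. Then
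$\|g_\zeta\|_{(\beta)}+\|S_\zeta\|_{(\beta)}\leq C\|\zeta\|_{(\beta)}$ for $1\leq\beta\leq s$. Moreover, there is a finite measure $\mu$, carried by the points of $\Gamma$ with a single maximal piece, such that
\[
g_\zeta(\us,0)=\int\zeta\,Y_{\us}\,d\mu,\qquad S(\us,0)=\int Y_{\us}Y_{\us}^\top\,d\mu .
\]
\end{proposition}
\begin{proof}
The statements on $j$ and $c_1,\dots,c_d$ are immediate. For small $V$ and $\tau$, the set $\{|X_u|\leq\tau\}$ meets $\operatorname{supp}q$ only near $\Gamma$. By a partition of unity, we may work near one point of $\Gamma$, with maximal pieces $\theta_1,\dots,\theta_l$. Complete $v_i=\theta_i(u,\xi)-\alpha$, $i\leq l$, into local coordinates $v\in\RR^m$ depending smoothly on $u$. Then $X_u=\max_{i\leq l}v_i$, and ties have measure zero.

On the region where $v_i$ is maximal, use the variables $t=v_i$, the differences $v_i-v_{i'}>0$ for the other $i'\leq l$, and $v_{l+1},\dots,v_m$. Apart from $t$, they range over a domain independent of $(u,t)$. Hence, for smooth $F$,
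\[
\EE\big(\zeta f(X_u)F(Y_u)\big)=\int f(t)\,\Phi(u,t)\,dt,
\]
where $\Phi$ is a finite sum of integrals over fixed domains. Each integrand is $\zeta q$ composed with a smooth map and multiplied by a smooth compactly supported function. Thus $\|\Phi\|_{(\beta)}\leq C\|\zeta\|_{(\beta)}$. The choices $F(y)=y$ and $F(y)=yy^\top$ give $g_\zeta$ and $S_\zeta$, and the integrals at $(\us,0)$ define $\mu$. The choice $F=1$ gives the last bound in (A2), since $Y_u$ is bounded.

Finally, let $f_\epsilon$ decrease smoothly from $1$ to $0$ on $[0,\epsilon]$ and be constant on either side. As $\epsilon\to0$, $\EE f_\epsilon(X_u)$ tends to $P(u)$, while its gradient $\int f_\epsilon'(t)g(u,t)\,dt$ tends uniformly to $-g(u,0)$. Hence $\nabla P=-g(\cdot,0)$.
\end{proof}

\subsection{Optimality Conditions without a Saddle Point}
Assumptions (A1)--(A3) are in force from now on. Following Kojima \cite{Koj}, for $x=(u,y)\in\RR^n\times\RR^{d+1}$ we set
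\[
\Psi(x)=\Big(\nabla J(u)+\sum_{i=0}^dy_i^+\nabla c_i(u),\ \ y-y^+-c(u)\Big),
\]
where the positive part $y^+$ plays the role of the multiplier. This map vanishes at $\xs=(\us,\ls+c(\us))$. No component of $\ls+c(\us)$ is zero, so $\Psi$ is in $\HH^2$ near $\xs$. Let $A$ be its Jacobian at $\xs$.

\begin{lemma}\label{lem-kkt}
The matrix $A$ is invertible, and for $u\in K$,
\begin{equation}\label{eq-growth}
|u-\us|^2\leq C\,e(u),\qquad e(u)=\big(J(u)-J(\us)\big)^++\sum_{i=0}^dc_i(u)^+ .
\end{equation}
\end{lemma}
\begin{proof}
Gradients are taken at $\us$. If $A(v,b)=0$, then $v\in T$, $Hv+\sum_{i\in I}b_i\nabla c_i=0$, and $b_i=\nabla c_i\cdot v$ for $i\notin I$. Hence $v^\top Hv=0$, so $v=0$, and then $b=0$.

For $v=u-\us$ small,
\[
J(u)-J(\us)+\sum_{i\in I}\ls_ic_i(u)=\tfrac12v^\top Hv+\OO(|v|^3).
\]
The cost difference and each term of the sum are at most $Ce(u)$. Therefore $v^\top Hv\leq C(e(u)+|v|^3)$, and each term is at least $-C(e(u)+|v|^2)$. It follows that $|\nabla c_i\cdot v|\leq C(e(u)+|v|^2)$ for $i\in I$. By (A3), $H+\rho\sum_{i\in I}\nabla c_i\nabla c_i^\top$ is positive definite for large $\rho$. Thus $|v|^2\leq C(e(u)+e(u)^2+|v|^3)$, which proves \eqref{eq-growth} near $\us$.

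By Fatou's lemma, $P$ is upper semicontinuous, so $e$ is lower semicontinuous. It vanishes only at $\us$, and is therefore bounded away from zero on the rest of $K$.
\end{proof}

\section{Structure of the Problem: Regular and Irregular Criteria}\label{sec-struct}
A \emph{criterion} is a measurable real function $\varphi(x)$, of at most quadratic growth, which is in $\HH^2$ near $\xs$. Examples are the coordinates of $x$, the level $P(u)$, and the cost $J$, evaluated at the projection of $u$ onto $K$. Let $\Ss=S(\us,0)$, and let $\Ps$ be the orthogonal projector onto $\ker\Ss$. With a criterion we associate
\begin{gather*}
a=(w,\nu)=A^{-\top}\nabla\varphi(\xs)\in\RR^n\times\RR^{d+1},\\
\chi(\xi)=w\cdot\nabla_uj(\us,\xi)+\nu_0\ind{X_{\us}\leq0},\qquad\sigma_\varphi^2=\var\chi(\xi).
\end{gather*}
We call $\varphi$ \emph{regular} if $\Ss w=0$, and \emph{irregular} otherwise. To first order, an error in $\nabla P$ affects $\varphi$ only through its component along $w$. Regularity means that $w\cdot\nabla_u\theta$ vanishes on the failure surface.

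\begin{proposition}\label{prop-reg}
\begin{enumerate}
\item[(a)] The level and the cost are regular, with $\sigma_P^2=\pi(1-\pi)$ and $\sigma_J^2=(\ls_0)^2\pi(1-\pi)$.
\item[(b)] The multiplier $y_0$ is always irregular.
\item[(c)] All coordinates of $u$ are regular if and only if $T\subset\ker\Ss$. This holds when $T=\{0\}$, and when $\Ss$ has rank one.
\end{enumerate}
\end{proposition}
\begin{proof}
The equation $A^\top a=\nabla\varphi$ reads
\[
Hw-\sum_{i=0}^d\nu_i\nabla c_i=\nabla_u\varphi,\qquad
\nabla c_i\cdot w=\partial_{y_i}\varphi\ \ (i\in I),\qquad
\nu_i=\partial_{y_i}\varphi\ \ (i\notin I).
\]
For $P$, the solution is $w=0$, $\nu=(1,0,\dots,0)$. For $J$, it is $w=0$, $\nu=\ls$. This proves (a).

Apply the Cauchy-Schwarz inequality to $\EE(w\cdot Y_{\us}\ind{|X_{\us}|\leq r})$ and let $r\to0$. For every vector $w$, this gives
\begin{equation}\label{eq-cs}
\big(w\cdot\nabla P(\us)\big)^2\leq C\,w^\top\Ss w .
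\end{equation}
For $\varphi=y_0$ we have $\nabla c_0\cdot w=1$, whence (b).

If $\varphi$ depends only on $u$, then $w\in T$. Conversely, each $w\in T$ is obtained from $\varphi=(Hw)\cdot u$. If $\Ss$ has rank one, \eqref{eq-cs} shows that its kernel is $\nabla P(\us)^\perp$, which contains $T$. This proves (c).
\end{proof}

Irregular decisions are common. If (M) holds with $\theta=u\cdot\xi$ and $\alpha\neq0$, the support of $\mu$ contains an open piece of the hyperplane $\us\cdot\xi=\alpha$. Then $\Ss$ is invertible, and the whole decision is regular only if $T=\{0\}$.

\begin{remark}\label{rem-slow}
The algorithm of \cite{ACV} does not benefit from regularity. With the convolution estimate, the covariance $\Sigma$ in its central limit theorem solves a Lyapunov equation whose right-hand side $R$ is a positive multiple of $\diag(\Ss,0)$. For $\ell=(\nabla P(\us),0)$, \eqref{eq-cs} gives $\ell^\top R\ell>0$, which forces $\Sigma\ell\neq0$. Whenever that theorem applies, the level $P(u^k)$ therefore has nondegenerate fluctuations of size $k^{-2/5}$.
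\end{remark}

\section{Stochastic Estimates of the Constraint Gradient}\label{sec-est}
Fix a bounded function $h$, supported in $[-1,1]$, such that
\begin{equation}\label{eq-h}
\int h(v)\,dv=1,\qquad\int v^lh(v)\,dv=0\quad\text{for integers }1\leq l<s .
\end{equation}
For $s=2$, the kernel $3(1-v^2)^+/4$ selected in \cite{ACV} is suitable. For larger $s$, a polynomial on $[-1,1]$ taking both signs can be used. The convolution estimate of $\nabla c_0(u)=g(u,0)$ and its bias are
\[
D_r(u,\xi)=\frac1r\,h\Big(\frac{X_u}r\Big)Y_u,\qquad b_r(u)=\EE D_r(u,\xi)-g(u,0).
\]

\begin{theorem}\label{th-est}
Uniformly for $u\in V$ and $0<r\leq\tau$:
\begin{enumerate}
\item[(a)] $|b_r(u)|\leq Cr^s$, $|b_r(u)-b_r(\us)|\leq Cr^{s-1}|u-\us|$, and $\EE(D_rY_u^\top)=S(u,0)+\OO(r^2)$;
\item[(b)] $r\,\EE(D_rD_r^\top)=\|h\|_{L^2}^2\Ss+\OO(r+|u-\us|)$, and $\EE|D_r|^p\leq C_pr^{1-p}$;
\item[(c)] if $\Ss w=0$, then $\EE(w\cdot D_r)^2\leq C|w|^2(r+|u-\us|)^2/r$;
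\item[(d)] if $Mr\geq1$, the average of $M$ independent copies of $D_r$, or of $D_rY_u^\top$, is within $C_p(Mr)^{-1/2}$ of its mean in $L^p$.
\end{enumerate}
\end{theorem}
\begin{proof}
A change of variable gives
\begin{gather*}
\EE D_r=\int h(v)g(u,rv)\,dv,\qquad\EE(D_rY_u^\top)=\int h(v)S(u,rv)\,dv,\\
r\,\EE(D_rD_r^\top)=\int h(v)^2S(u,rv)\,dv .
\end{gather*}
Taylor's formula in $t$, applied to $g\in\HH^s$, $\nabla_ug\in\HH^{s-1}$ and $S\in\HH^2$, yields (a) in view of \eqref{eq-h}. The first part of (b) holds because $S$ is Lipschitz. The second part follows from the last bound in (A2), and holds for $D_rY_u^\top$ too.

For (c), the function $w^\top S(u,t)w$ is nonnegative and vanishes at the interior point $(\us,0)$. Its gradient is Lipschitz and vanishes there, so the function is at most $C|w|^2(|t|+|u-\us|)^2$. For (d), Rosenthal's inequality bounds the centered moment of order $p\geq2$ by $C_p\big((Mr)^{-p/2}+(Mr)^{1-p}\big)$.
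\end{proof}

By (c), there is no conflict between bias and variance along $\ker\Ss$. We shall estimate this subspace and use a smaller bandwidth on it.

\section{Convergence Analysis}\label{sec-conv}
\subsection{The Stochastic Algorithm}
Given an estimate $D$ of $\nabla c_0(u)$, we estimate $\Psi(x)$ by
\[
\psi(x,\xi,D)=\Big(\nabla_uj(u,\xi)+y_0^+D+\sum_{i=1}^dy_i^+\nabla c_i(u),\ \ y-y^+-\widehat c(u,\xi)\Big),
\]
where $\widehat c_0=\pi-\ind{X_u\leq0}$ and $\widehat c_i=c_i$ for $i\geq1$.

For $N=1,2,4,\dots$, \emph{stage $N$} consists of the iterations $N\leq k<2N$. It inherits from the previous stage a reference point $z_N=(u_N,y_N)$, a gain matrix $G_N$, and a symmetric matrix $S_N$. The initial values $x^0,z_1,G_1,S_1$ are arbitrary. Let $\Pi_N$ be the orthogonal projector onto the eigenvectors of $S_N$ with eigenvalues at most $N^{-1/3}$, and let $\eta=1/(25n)$. Three tasks are run side by side on the samples of the stage.

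\begin{enumerate}
\item \emph{Main recursion.} With $r_k=k^{-1/(2s+1)}$ and $\varrho_k=k^{-1/3}$, compute
\begin{subequations}\label{eq-algo}
\begin{align}
D^k&=(\Id-\Pi_N)\,D_{r_k}(u_N,\xi^k)+\Pi_N\,D_{\varrho_k}(u_N,\xi^k),\\
x^k&=x^{k-1}-\frac1k\big(x^{k-1}-z_N+G_N\psi^k\big),\qquad\psi^k=\psi(z_N,\xi^k,D^k).
\end{align}
\end{subequations}
The output is $x^k=(u^k,y^k)$.

\item \emph{Global search.} Divide $K$ into $\lceil N^{5\eta}\rceil^n$ equal cubes and visit their centers in turn, giving each an equal share of the samples. At each center, estimate $J,c,\nabla J,\nabla c$ by sample averages, using $D_r$ with $r=N^{-1/5}$ for $\nabla c_0$. Among the centers whose estimated constraints are all at most $N^{-4\eta}$, retain one, $\bar u$, of least estimated cost. With the estimates at $\bar u$, solve
\begin{equation}\label{eq-ls}
\nabla J+\sum_{i=0}^d\lambda_i\nabla c_i=0,\qquad\lambda_ic_i=0\quad(0\leq i\leq d)
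\end{equation}
for $\lambda$ by least squares, as in \cite{GP}. Let $\bar y$ be the resulting estimate of $\lambda+c$, projected onto $[-N,N]^{d+1}$, and put $\bar x_N=(\bar u,\bar y)$.

\item \emph{Newton step.} Let $r=N^{-1/5}$ and let $(\mathbf e_l)$ be the canonical basis of $\RR^{n+d+1}$. Share the samples equally among the points $z_N$ and $z_N+r\mathbf e_l$. At each such point $x$, let $\widehat\Psi(x)$ be the average of $\psi(x,\xi,D_r(u,\xi))$. Let $\widehat A$ have columns $(\widehat\Psi(z_N+r\mathbf e_l)-\widehat\Psi(z_N))/r$. Put $G_{2N}=\widehat A^{-1}$ if this inverse exists and has norm at most $N$, and $G_{2N}=0$ otherwise. Set
\[
z'=z_N-G_{2N}\widehat\Psi(z_N),\qquad
z_{2N}=\begin{cases}z'&\text{if }|z'-\bar x_N|\leq N^{-\eta},\\ \bar x_N&\text{otherwise.}\end{cases}
\]
Finally, $S_{2N}$ is the average of $D_r(u_N,\xi)Y_{u_N}^\top$ over the samples given to $z_N$.
\end{enumerate}
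Shares are rounded down, and empty averages are zero. If Task~2 retains no center or has no unique least squares solution, $\bar u$ is the center of $K$ and $\bar y=0$.

An iteration uses one sample, at most three evaluations of $j,\theta$ and their gradients, and $\OO((n+d)^2)$ operations. The memory is $\OO((n+d)^2)$ numbers. Matrix factorizations occur only $\OO(\log k)$ times.

\subsection{Convergence}
We write $Z_k=\Os(a_k)$ if $\|Z_k\|_{L^p}=\OO(a_k)$ for every finite $p$. A sequence of events is \emph{negligible} if its probabilities are $\OO(k^{-p})$ for every $p$. Three rules follow from the H\"older and Markov inequalities:
\begin{itemize}
\item bounds $\Os$ can be multiplied;
\item if $Z_k=\Os(k^{-\gamma})$ and $\gamma'<\gamma$, the event $|Z_k|>k^{-\gamma'}$ is negligible;
\item if $Z_k=\Os(k^C)$, negligible events can be ignored in proving $Z_k=\Os(k^{-\gamma})$.
\end{itemize}
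For $N\geq2$, $u_N$ lies within distance $1$ of $K$ and $|y_N|+|G_N|\leq CN$. By (A1), the third rule then applies to $z_N$, $G_N$, $S_N$, $z'$, $\widehat\Psi$, $\widehat A$ and $\psi^k$.

\begin{lemma}\label{lem-search}
One has $\bar x_N-\xs=\Os(N^{-2\eta})$.
\end{lemma}
\begin{proof}
There are $\OO(N^{1/5})$ centers, each with at least $N^{4/5}/C$ samples for large $N$. By Theorem~\ref{th-est} and Rosenthal's inequality, the errors on $J$ and $c$ at all centers, and on the gradients at centers in $V$, are uniformly $\Os(N^{-3/10})$. Outside a negligible event, they are all at most $N^{-1/4}\leq N^{-5\eta}$.

The center nearest to $\us$ has cost at most $J(\us)+CN^{-5\eta}$ and constraints at most $CN^{-5\eta}$. It passes the test for large $N$. Hence $e(\bar u)\leq CN^{-4\eta}$, and \eqref{eq-growth} gives $|\bar u-\us|\leq CN^{-2\eta}$. The coefficients of \eqref{eq-ls} are then within $CN^{-2\eta}$ of their exact values at $\us$. The exact system has the solution $\ls$, and its matrix is injective by (A3). The least squares solution is therefore within $CN^{-2\eta}$ of $\ls$.
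\end{proof}

\begin{proposition}\label{prop-ref}
One has
\begin{equation}\label{eq-ref}
z_N-\xs=\Os(N^{-2/5}),\quad G_N-A^{-1}=\Os(N^{-1/5}),\quad S_N-\Ss=\Os(N^{-2/5}),
\end{equation}
and
\begin{equation}\label{eq-proj}
\Pi_N-\Ps=\Os(N^{-2/5}).
\end{equation}
\end{proposition}
\begin{proof}
Since $|z_{2N}-\bar x_N|\leq N^{-\eta}$, the bound $z_N-\xs=\Os(N^{-\gamma})$ holds with $\gamma=\eta$. Suppose that it holds for some $\gamma\in[\eta,2/5]$. Outside a negligible event, all points used in Task~3 lie in a fixed small neighborhood of $\xs$. Conditioning on the earlier stages and using Theorem~\ref{th-est}, we get $\widehat\Psi-\Psi=\Os(N^{-2/5})$ at these points. Since $\Psi\in\HH^2$,
\[
\widehat A-A=\Os(N^{-1/5}+N^{-\gamma}).
\]
Outside a negligible event, $G_{2N}=\widehat A^{-1}$ is thus bounded, and
\[
z'-\xs=G_{2N}\Big((\widehat A-A)(z_N-\xs)-\big(\Psi(z_N)-A(z_N-\xs)\big)-(\widehat\Psi-\Psi)(z_N)\Big).
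\]
Hence $z'-\xs=\Os(N^{-\gamma'})$ with $\gamma'=\min(2\gamma,2/5)\geq2\eta$. By Lemma~\ref{lem-search}, $z'$ is rejected only on a negligible event. We may therefore replace $\gamma$ by $\gamma'$, and we reach $\gamma=2/5$ in finitely many steps.

The bound on $G_N$ follows from that on $\widehat A$, and the bound on $S_N$ from Theorem~\ref{th-est}(a),(d). Outside a negligible event, $|S_N-\Ss|\leq N^{-1/3}$. For large $N$, the threshold $N^{-1/3}$ then selects exactly $\dim\ker\Ss$ eigenvalues, which are separated from the others by a fixed gap. The perturbation bound for spectral projectors \cite{DK} gives $|\Pi_N-\Ps|\leq C|S_N-\Ss|$.
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}\label{th-main}
Under \emph{(A1)--(A3)}, and for any initialization, the following statements hold.
\begin{enumerate}
\item[(i)] The iterates $x^k$ converge a.s.\ to $\xs$, and $x^k-\xs=\Os(k^{-\kappa/2})$. In particular,
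\[
\EE|x^k-\xs|^2=\OO\big(k^{-2s/(2s+1)}\big).
\]
Moreover, $k^{\kappa/2}(x^k-\EE x^k)$ converges in law to a centered normal vector with covariance
\[
\frac{(\ls_0)^2\|h\|_{L^2}^2}{2-\kappa}\,A^{-1}\diag(\Ss,0)\,A^{-\top}.
\]
\item[(ii)] For every regular criterion, in every $L^p$ with $p<\infty$,
\begin{equation}\label{eq-lin}
\varphi(x^k)-\varphi(\xs)=-\frac1k\sum_{i=1}^k\big(\chi(\xi^i)-\EE\chi\big)+\oo(k^{-1/2}).
\end{equation}
Hence $\sqrt k\,(\varphi(x^k)-\varphi(\xs))$ converges in law to $\mathcal N(0,\sigma_\varphi^2)$, and its second moment tends to $\sigma_\varphi^2$. In particular,
\[
k\,\EE\big(P(u^k)-\pi\big)^2\to\pi(1-\pi),\qquad
k\,\EE\big(J(u^k)-J(\us)\big)^2\to(\ls_0)^2\pi(1-\pi).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In a term with index $i$, $N$ denotes the stage containing $i$, and $\EE_i$ denotes expectation given $\xi^1,\dots,\xi^{i-1}$.

\emph{Bias and variance.} Let $E_N$ be the event
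\[
|z_N-\xs|\leq N^{-1/3},\qquad|S_N-\Ss|\leq N^{-1/3},\qquad|G_N|\leq2|A^{-1}|.
\]
We take $E_N$ empty for the finitely many $N$ that are too small for the local estimates to apply. This event is determined before stage $N$, and its complement is negligible by \eqref{eq-ref}. Define
\[
B^i=\mathbf 1_{E_N}\big(\EE_i\psi^i-\Psi(z_N)\big),\qquad
\Delta M^i=\mathbf 1_{E_N}\big(\psi^i-\EE_i\psi^i\big).
\]
On $E_N$, we have $0\preceq\Pi_N\Ss\Pi_N\preceq2N^{-1/3}\Id$. Theorem~\ref{th-est}(b) then gives
\begin{equation}\label{eq-small}
\EE_i|\Pi_ND_{\varrho_i}|^2\leq CN^{-1/3}/\varrho_i\leq C .
\end{equation}
Since $\varrho_i\leq r_i$, it follows that, for $p\geq2$,
\begin{equation}\label{eq-bv}
|B^i|\leq Cr_i^s=Ci^{-\kappa/2},\quad\EE_i|\Delta M^i|^2\leq Ci^{1-\kappa},\quad\EE_i|\Delta M^i|^p\leq C_pi^{(p-1)/3}.
\end{equation}

\emph{Linearization.} By \eqref{eq-algo}, $x^k$ is the average of $z_N-G_N\psi^i$ over $i\leq k$. On $E_N$,
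\begin{equation}\label{eq-newton}
z_N-\xs-G_N\Psi(z_N)=(\Id-G_NA)(z_N-\xs)+\OO(|z_N-\xs|^2)=\Os(N^{-3/5}).
\end{equation}
Also $(G_N-A^{-1})B^i=\Os(i^{-3/5})$, because $\kappa\geq4/5$. Therefore
\[
z_N-G_N\psi^i-\xs=-A^{-1}(B^i+\Delta M^i)-(G_N-A^{-1})\Delta M^i+\Os(i^{-3/5}).
\]
For martingale differences $Z_i$ and $p\geq2$, Rosenthal's inequality \cite[Th.~2.12]{HH} states that
\begin{equation}\label{eq-ros}
\Big\|\sum Z_i\Big\|_{L^p}\leq C_p\Big\|\sum\EE_i|Z_i|^2\Big\|_{L^{p/2}}^{1/2}+C_p\Big(\sum\EE|Z_i|^p\Big)^{1/p}.
\end{equation}
Take $p\geq4$ and $Z_i=(G_N-A^{-1})\Delta M^i$. By \eqref{eq-ref} and \eqref{eq-bv}, the two terms are $\OO(k^{2/5})$ and $\OO(k^{3/10})$. We obtain
\begin{equation}\label{eq-rep}
x^k-\xs=-\frac1k\sum_{i=1}^kA^{-1}(B^i+\Delta M^i)+\Os(k^{-3/5}).
\end{equation}

\emph{Proof of (i).} The average of the $B^i$ is $\OO(k^{-\kappa/2})$. For $Z_i=\Delta M^i$ and $p\geq4$, the two terms in \eqref{eq-ros} are $\OO(k^{1-\kappa/2})$ and $\OO(k^{1/2})$. Hence $x^k-\xs=\Os(k^{-\kappa/2})$, and the Borel-Cantelli lemma gives a.s.\ convergence. Note for later use that \eqref{eq-proj} has not been needed so far.

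By Theorem~\ref{th-est}(a), \eqref{eq-proj} and $\varrho_i=\oo(r_i)$, the vector $B^i$ differs from the deterministic vector $(\ls_0(\Id-\Ps)b_{r_i}(\us),0)$ by $\oo(r_i^s)$ in $L^1$. Thus only the martingale in \eqref{eq-rep} contributes to the limit of $k^{\kappa/2}(x^k-\EE x^k)$. By Theorem~\ref{th-est}(b), \eqref{eq-proj} and \eqref{eq-small},
\[
r_i\,\EE_i\big(\Delta M^i(\Delta M^i)^\top\big)\to(\ls_0)^2\|h\|_{L^2}^2\diag(\Ss,0)\quad\text{in }L^1 .
\]
We have $\sum_{i\leq k}r_i^{-1}\sim k^{2-\kappa}/(2-\kappa)$. Lyapunov's condition holds, since $\sum_{i\leq k}\EE|\Delta M^i|^4=\OO(k^2)=\oo(k^{4-2\kappa})$. The martingale central limit theorem \cite[Cor.~3.1]{HH} completes the proof of (i).

\emph{Proof of (ii).} Regularity means that $\Ps w=w$, so that
\[
w\cdot D^i=w\cdot D_{\varrho_i}+w^\top(\Pi_N-\Ps)(D_{\varrho_i}-D_{r_i}).
\]
On $E_N$, Theorem~\ref{th-est} and \eqref{eq-proj} therefore give
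\begin{align*}
|a\cdot B^i|&\leq C\big(\varrho_i^2+|\Pi_N-\Ps|\,r_i^s\big)=\Os(i^{-2/3}),\\
\EE_i(w\cdot D^i)^2&\leq C\big(\varrho_i+|\Pi_N-\Ps|^2/\varrho_i\big)=\Os(i^{-1/3}).
\end{align*}
Apart from a bounded multiple of $w\cdot D^i$, the part of $a\cdot\psi^i$ which depends on $\xi^i$ is
\[
w\cdot\nabla_uj(u_N,\xi^i)+\nu_0\ind{\theta(u_N,\xi^i)\leq\alpha}.
\]
As a function of $\xi^i$, this tends to $\chi$ in $L^2$ when $u_N\to\us$. Indeed, $\nabla_uj$ is continuous in $L^2$, $\theta(\cdot,\xi)$ is continuous, and $\PP(X_{\us}=0)=0$.

The martingale differences $Z_i=a\cdot\Delta M^i-(\chi(\xi^i)-\EE\chi)$ thus satisfy $\EE Z_i^2\to0$ and $\EE_iZ_i^2=\Os(1)$. Their sum is $\oo(\sqrt k)$ in $L^2$, and it is $\Os(\sqrt k)$ by \eqref{eq-bv} and \eqref{eq-ros}. By interpolation, it is $\oo(\sqrt k)$ in every $L^p$. Finally,
\[
|\varphi(x^k)-\varphi(\xs)-\nabla\varphi(\xs)\cdot(x^k-\xs)|\leq C|x^k-\xs|^2=\Os(k^{-4/5}).
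\]
Together with \eqref{eq-rep}, this proves \eqref{eq-lin}. The last two limits follow from Proposition~\ref{prop-reg}(a).
\end{proof}

\begin{remark}
The output $u^k$ may lie slightly outside $\Uad$. By linear independence, its distance to $\Uad$ is at most
$C\sum_{i\in I\setminus\{0\}}|\nabla c_i(\us)\cdot(u^k-\us)|+C|u^k-\us|^2$.
Each linear form in this sum is a criterion with $w=0$ and $\nu_0=0$. The distance is therefore $\oo(k^{-1/2})$ in every $L^p$, and projecting $u^k$ onto $\Uad$ preserves the conclusions of Theorem~\ref{th-main}.
\end{remark}

\subsection{Unknown Smoothness and Independent Sources of Noise}
Part (ii) of Theorem~\ref{th-main} requires no knowledge of $s$, since one can always run the algorithm with $s=2$. We now give two variants of part (i). Both keep Tasks 2 and 3, form an estimate $\widetilde D$ of $g(u_N,0)$ from the samples of stage $N$, and return at the end of the stage
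\[
\widetilde x_N=z_N-\frac1N\sum_{k=N}^{2N-1}G_N\,\psi(z_N,\xi^k,\widetilde D).
\]

The first variant uses Lepski's rule \cite{Lep}. Let $h$ satisfy \eqref{eq-h} for some index $\bar s$. For the bandwidths $r=2^lN^{-1/5}\leq1$, $l=0,1,\dots$, let $\overline D_r$ be the stage average of $D_r(u_N,\cdot)$ and put
\[
t_r=\Big(\frac{v_N\log N}{Nr}\Big)^{1/2},\qquad v_N=\|h\|_{L^2}^2(1+|\tr S_N|).
\]
Take $\widetilde D=\overline D_{\hat r}$, where $\hat r$ is the largest $r$ such that $|\overline D_r-\overline D_{r'}|_\infty\leq8t_{r'}$ for all $r'\leq r$.

The second variant follows an idea of Frees \cite{Fre} and applies when $\xi=(\xi',\xi'')$ has two independent blocks. Split the stage into batches whose size $M$ is the power of two in $[N^{1/4},2N^{1/4})$. With $r=N^{-1/4}$, let $\widetilde D$ be the average of $D_r(u_N,(\xi'_k,\xi''_l))$ over all pairs $(k,l)$ in a common batch. This costs $M$ evaluations per sample.

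\begin{proposition}\label{prop-var}
\begin{enumerate}
\item[(a)] If \emph{(A2)} holds for an unknown $s\in[2,\bar s]$, the first variant satisfies $\EE|\widetilde x_N-\xs|^2=\OO((\log N/N)^\kappa)$.
\item[(b)] Suppose that the conditional expectations of $|Y_u|\ind{|X_u|\leq r}$ given $\xi'$, and given $\xi''$, have $L^2$ norms at most $Cr$ for $u\in V$ and $r\leq\tau$. Then the second variant satisfies $\EE|\widetilde x_N-\xs|^2=\OO(1/N)$, even for $s=2$.
\end{enumerate}
\end{proposition}
\begin{proof}
By \eqref{eq-newton},
\[
\EE|\widetilde x_N-\xs|^2\leq C\,\EE\big(|\widetilde D-g(u_N,0)|^2\mathbf 1_{E_N}\big)+\OO(1/N).
\]
We work on $E_N$, conditionally on the earlier stages, with $N$ large.

(a) Let $r_*$ be the largest bandwidth not exceeding $\epsilon(\log N/N)^{1/(2s+1)}$. For a small fixed $\epsilon$ and all $r\leq r_*$, the bias of $D_r$ is at most $t_r/2$, and each coordinate has second moment at most $v_N/r$. Discarding the values $|Y_{u_N}|>N^{1/10}$ changes the samples only on a negligible event, and the means by $\OO(1/N)$. The truncated variables are bounded by $CN^{1/10}/r$, and $N^{1/10}t_r\to0$. By Bernstein's inequality, a coordinate of their average deviates from its mean by more than $3t_r$ with probability at most $2N^{-4}$.

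With probability $1-\OO(N^{-3})$, we thus have $|\overline D_r-g(u_N,0)|_\infty\leq4t_r$ for all $r\leq r_*$. Then $\hat r\geq r_*$ and $|\widetilde D-g(u_N,0)|_\infty\leq12t_{r_*}$, where $t_{r_*}^2=\OO((\log N/N)^\kappa)$. Since $\widetilde D=\Os(N^{1/5})$, the exceptional event contributes $\OO(N^{2/5-3/2})$ to the MSE.

(b) The bias is $\OO(r^2)=\OO(N^{-1/2})$. Within a batch, the terms $(k,l)$ and $(k',l')$ are independent if $k\neq k'$ and $l\neq l'$. Their covariance is $\OO(1)$ if exactly one of $k=k'$, $l=l'$ holds, and $\OO(1/r)$ if both do. A batch average therefore has variance $\OO(1/M+1/(M^2r))=\OO(1/M)$, and there are $N/M$ independent batches.
\end{proof}

\section{Optimality of the Rates}\label{sec-low}
We now fix any problem satisfying (A1), (A3) and (M), and we perturb only the law of the noise. Let
\[
\mathcal Z(\delta)=\{\zeta\in\HH^s(\RR^m):\ \EE\zeta(\xi)=0,\ \|\zeta\|_{(s)}\leq\delta\}.
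\]
We write $\EE_\zeta$, $\Psi_\zeta$ and $x_\zeta$ for the expectation, the Kojima map and the primal-dual solution under the density $(1+\zeta)q$. These perturbations do not preserve independence between blocks of $\xi$, so the bounds below do not conflict with Proposition~\ref{prop-var}(b).

\begin{lemma}\label{lem-pert}
For some $\delta_0>0$, all the laws given by $\zeta\in\mathcal Z(\delta_0)$ satisfy \emph{(A1)--(A3)} and \eqref{eq-growth} with common constants. For every criterion,
\begin{equation}\label{eq-sens}
\varphi(x_\zeta)-\varphi(\xs)=-\EE(\zeta\chi)-\ls_0\int\zeta\;w\cdot Y_{\us}\,d\mu+\OO\big(\|\zeta\|_{(1)}\|\zeta\|_\infty\big).
\end{equation}
\end{lemma}
\begin{proof}
Proposition~\ref{prop-M} gives (A2) uniformly. The difference $F_\zeta=\Psi_\zeta-\Psi$ is
\[
F_\zeta(x)=\Big(\EE\big(\zeta\nabla_uj(u,\xi)\big)+y_0^+g_\zeta(u,0),\ \ \EE\big(\zeta\ind{X_u\leq0}\big),\ 0,\dots,0\Big).
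\]
Near $\xs$, we have $\|F_\zeta\|_{(\beta)}\leq C\|\zeta\|_{(\beta)}$ for $\beta=1,2$, and $|F_\zeta(\xs)|\leq C\|\zeta\|_\infty$. For small $\delta_0$, the map $x\mapsto x-A^{-1}\Psi_\zeta(x)$ is therefore a contraction of a small ball around $\xs$. Its fixed point $x_\zeta$ satisfies $|x_\zeta-\xs|\leq C\|\zeta\|_\infty$, and hence
\[
x_\zeta-\xs=-A^{-1}F_\zeta(\xs)+\OO\big(\|\zeta\|_{(1)}\|\zeta\|_\infty\big).
\]
This gives \eqref{eq-sens}.

By continuity, (A3) holds uniformly at $x_\zeta$. The local part of the proof of Lemma~\ref{lem-kkt} then gives \eqref{eq-growth} for the perturbed problem on a fixed ball around $\us$. On the rest of $K$, $e$ is bounded away from zero and changes by $\OO(\delta_0)$. So \eqref{eq-growth} holds uniformly on $K$, which also shows that $x_\zeta$ gives the unique global solution.
\end{proof}

Define the minimax error
\[
R_k(\delta)=\inf_{\widehat\varphi_k}\ \sup_{\zeta\in\mathcal Z(\delta)}\EE_\zeta\big(\widehat\varphi_k-\varphi(x_\zeta)\big)^2 .
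\]
The infimum is over all estimators based on $k$ samples. They may be randomized, may know $q$, and have unlimited memory and computing time.

\begin{theorem}\label{th-opt}
Assume \emph{(A1)}, \emph{(A3)} and \emph{(M)}.
\begin{enumerate}
\item[(i)] Let $\varphi$ be irregular and $\delta>0$ small enough. Then, for large $k$,
\[
C^{-1}k^{-\kappa}\leq R_k(\delta)\leq Ck^{-\kappa},
\]
and $\varphi(x^k)$ achieves the upper bound. Moreover, an estimator whose MSE at $\zeta=0$ is $\OO(k^{-\kappa'})$, with $\kappa'>\kappa$, has a maximal MSE over $\mathcal Z(\delta)$ of at least $C^{-1}(\log k/k)^\kappa$.
\item[(ii)] Let $\varphi$ be regular. Then
\[
\lim_{M\to\infty}\liminf_{k\to\infty}k\,R_k(M/\sqrt k)=\sigma_\varphi^2 .
\]
For every $M$, the maximal MSE of $\varphi(x^k)$ over $\mathcal Z(M/\sqrt k)$ is $(\sigma_\varphi^2+\oo(1))/k$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) The moment bound in Theorem~\ref{th-main}(i) uses only the constants made uniform by Lemma~\ref{lem-pert}. In particular, it does not use the spectral gap of $\Ss$, which enters only through \eqref{eq-proj}. Since $|\varphi(x)-\varphi(x_\zeta)|\leq C(|x-x_\zeta|+|x-x_\zeta|^2)$, the upper bound follows.

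For the lower bound, $\int(w\cdot Y_{\us})^2d\mu=w^\top\Ss w>0$. Hence there is a small ball of positive $\mu$-measure on which a single piece of $\theta$ is maximal and $w\cdot Y_{\us}$ has a constant nonzero sign. Choose a smooth function $\omega\geq0$, supported in this ball, with $\int\omega\,w\cdot Y_{\us}\,d\mu\neq0$. Choose a smooth $f$, supported in $[-1,1]$, with $f(0)=1$. Set
\[
\zeta=\epsilon\,r^s\Big(\omega f(X_{\us}/r)-\EE\big(\omega f(X_{\us}/r)\big)\Big).
\]
Then $\|\zeta\|_{(s)}\leq C\epsilon$, so $\zeta\in\mathcal Z(\delta)$ for a small fixed $\epsilon$. Since $\PP(|X_{\us}|\leq r)\leq Cr$, we also have
\[
\|\zeta\|_{(1)}\|\zeta\|_\infty=\OO(r^{2s-1}),\qquad\EE|\zeta|=\OO(r^{s+1}),\qquad\EE\zeta^2\leq C\epsilon^2r^{2s+1}.
\]
As $\chi$ is bounded on $\operatorname{supp}q$, \eqref{eq-sens} gives $|\varphi(x_\zeta)-\varphi(\xs)|\geq\epsilon r^s/C$ for small $r$.

We conclude by the two-point argument of Brown and Low \cite{BL}. Let $Q_0$ and $Q_\zeta$ be the MSEs of an estimator under the two laws. The likelihood ratio of $k$ samples has second moment $(1+\EE\zeta^2)^k$. By the triangle and Cauchy-Schwarz inequalities,
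\[
\frac{\epsilon r^s}C\leq\EE_\zeta|\widehat\varphi_k-\varphi(x_\zeta)|+\EE_\zeta|\widehat\varphi_k-\varphi(\xs)|
\leq Q_\zeta^{1/2}+e^{C\epsilon^2kr^{2s+1}}Q_0^{1/2}.
\]
The choice $r^{2s+1}=1/k$ proves the lower bound on $R_k(\delta)$. For the last claim, take $r^{2s+1}=(\log k)/k$ and $C\epsilon^2<(\kappa'-\kappa)/2$. The term containing $Q_0$ is then $\oo(r^s)$.

(ii) Now $w\cdot Y_{\us}=0$ $\mu$-a.e., so the integral in \eqref{eq-sens} vanishes. Uniformly over $\mathcal Z(M/\sqrt k)$,
\[
\varphi(x_\zeta)-\varphi(\xs)=-(\EE_\zeta\chi-\EE\chi)+\OO(1/k).
\]
The likelihood ratio has second moment at most $e^{M^2}$. The remainder in \eqref{eq-lin} is $\oo(k^{-1/2})$ in $L^4$ under $q$, and hence in $L^2$ under all these laws, uniformly. Thus $\varphi(x^k)-\varphi(x_\zeta)$ equals minus the average of $\chi(\xi^i)-\EE_\zeta\chi$, up to $\oo(k^{-1/2})$. This proves the statement on $\varphi(x^k)$.

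For the lower bound, fix a nonzero centered $\zeta_0\in\HH^s$. Consider $\zeta=t\zeta_0$ for $|t|\leq t_k=M/(\|\zeta_0\|_{(s)}\sqrt k)$. The Fisher information of one sample is $\mathcal I(t)=\EE(\zeta_0^2/(1+t\zeta_0))$. With a squared cosine prior on $[-t_k,t_k]$, the van Trees inequality \cite{GL} bounds the Bayes MSE of any estimator of $t$ from below by $(k\sup\mathcal I+10/t_k^2)^{-1}$. Since $\varphi(x_\zeta)=\varphi(\xs)-t\,\EE(\zeta_0\chi)+\OO(1/k)$, we get
\[
\liminf_{k\to\infty}k\,R_k(M/\sqrt k)\geq\frac{\big(\EE(\zeta_0\chi)\big)^2}{\EE\zeta_0^2+10\|\zeta_0\|_{(s)}^2/M^2}.
\]
If $\sigma_\varphi=0$, there is nothing to prove. Otherwise, let $M\to\infty$, and then let $\zeta_0$ tend to $\chi-\EE\chi$ in $L^2$.
\end{proof}

The last claim of (i), applied to a density smoother than $\HH^s$, shows that the logarithm in Proposition~\ref{prop-var}(a) cannot be avoided by a method which adapts to $s$.

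\section{Application to the Portfolio Example}\label{sec-ex}
In the example of \cite{ACV}, $u_1$ and $u_2$ are the fractions of a borrowed capital placed in a safe and a risky asset. With the data of that paper, $\Uad=\{u\geq0,\ u_1+u_2\leq1\}$ and
\[
J(u)=\tfrac12(u_1+u_2)^2-0.2u_1-0.4u_2-1.5,\qquad X_u=1.15-1.2u_1-(1+\xi)u_2 .
\]
The density of $\xi$ is $\frac5{16}(1-t^2)^2$ for $|t|\leq1$, where $t=(\xi-0.4)/3$. If $\PP(\xi\geq\xi_\pi)=\pi$, the probability constraint is equivalent on $\Uad$ to $1.2u_1+(1+\xi_\pi)u_2\geq1.15$. This gives the exact solutions below.

For $\pi=0.24$, the level used in \cite{ACV}, we have $\us\approx(0,0.50407)$ and $\nabla P(\us)\approx(0.621,1.181)$. The multiplier $\ls_0$ is about $0.088$, and that of $u_1\geq0$ is about $0.249$. Conditions (A1), (A3) and (M) hold, and $T=\{0\}$. The whole decision is therefore regular, and Theorem~\ref{th-main} gives
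\[
k\,\EE|u^k-\us|^2\to\frac{\pi(1-\pi)}{\big(\partial_{u_2}P(\us)\big)^2}\approx0.131 .
\]

Levels above $0.57$ are excluded in \cite{ACV} in order to guarantee a saddle point. Take $\pi=\PP(\xi\geq0)\approx0.6235$. Then $\us=(0.75,0.25)$, $\nabla P(\us)\approx1.206\,(1.2,1)$ and $\ls_0\approx0.829$, while the budget constraint has multiplier $0.4$. The Lagrangian $J+\ls_0(\pi-P)$ equals $-1.25$ at $\us$ and about $-1.54$ at $(23/24,0)$, so there is indeed no saddle point. Our assumptions still hold, again with $T=\{0\}$, and
\[
k\,\EE|u^k-\us|^2\to\frac{2\pi(1-\pi)}{\big(\partial_{u_1}P(\us)-\partial_{u_2}P(\us)\big)^2}\approx8.07 .
\]
These constants come from the formulas; no simulation is reported here.

\section{Conclusions}
The difficulty of estimating the gradient of a probability affects only part of the solution of \eqref{eq-pb}, and the condition $\Ss w=0$ identifies the part which escapes it. That part always includes the cost and the probability level, and it can be computed recursively with an MSE of order $1/k$ and the optimal constant. For the rest, the optimal order is $k^{-2s/(2s+1)}$.

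Several questions remain open. We have not determined the minimax constant for irregular criteria. We have not treated multiple solutions, the failure of strict complementarity, or solutions at which $P$ is discontinuous. Finally, the grid search can produce a very long transient in high dimension. The analysis uses it only through a bound of the type given in Lemma~\ref{lem-search}, so a faster preliminary method could replace it on problems with more structure.

\end{document}
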